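# An elementary proof of the true negative comparison for a partially identified graph of fixed size

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We consider the regression-based estimation of a Gaussian graphical model when some edges are known in advance. Yu *and others* (2015) show that removing the lasso penalty from these edges cannot lower the asymptotic probability of excluding all false edges. Their theorem concerns a model in which every true edge is known and the diagonal of the concentration matrix is given. We prove it, for a fixed number of variables and every deterministic sequence of tuning parameters, without invoking either of the results on which their analysis rests. One block elimination in the optimality condition replaces the Knight–Fu limit theorem. The Gaussian case of Anderson's inequality is proved in two short steps: it holds in $\mathbb R^d$ up to a factor $2^d$, and any valid factor can be replaced by its square root. Neither the Brunn–Minkowski inequality nor a functional version of it is used.

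*Keywords*: Anderson's inequality; Doubling argument; Gaussian graphical models; Lasso; Partially identified graph; True negative probability.

## 1. INTRODUCTION

A gene network is seldom estimated without prior knowledge, since databases already record many interactions. It is natural to exempt such interactions from the penalty that makes the estimate sparse. The exemption also affects the other pairs of genes: when a true edge is shrunk, part of its signal stays in the residuals and may be picked up by a false edge.

In a Gaussian graphical model, the data are drawn from $N_p(0,\Sigma)$, and the edges are the non-zero off-diagonal entries of $\Omega=\Sigma^{-1}=(\sigma^{ij})$. Meinshausen and Bühlmann (2006) estimate the edges by one lasso regression per variable. Peng *and others* (2009) combine these regressions in the sparse partial correlation estimation (SPACE) method. Yu *and others* (2015) remove its penalty on the known edges and call the result statistical completion of a partially identified graph (SCPG). Their main result, Theorem 3.1, states that the asymptotic true negative probability of SCPG is at least that of SPACE when the known edges are all the true edges.

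Their analysis relies on two results. Knight and Fu (2000) derive the limit law of the lasso through the convergence of minimizers of random convex functions. Anderson (1955) shows, in particular, that translating a symmetric convex set cannot increase its centered Gaussian measure. The usual proof of this inequality applies the Brunn–Minkowski inequality on the level sets of the density (see van Neerven, 2009, Section 8). It can also be deduced from the theorem of Prékopa (1973) on log-concave marginals. Our account of the original proof follows the main text of Yu *and others* (2015); we have not seen their online supplement, and we know of no later proof.

In this paper, we give a complete proof that uses only the optimality condition of the lasso, linear algebra and elementary probability. The main simplification is in the Gaussian inequality, whose proof below consists of the triangle inequality and two linear changes of variables. It needs no induction on the dimension, symmetrization, transport map or approximation.

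Both parts of the argument have antecedents. The block elimination is the standard sign recovery calculation of Zhao and Yu (2006) and Wainwright (2009). Rotating two independent copies in order to compare a best constant with its square is the doubling method of Lieb (1990) and of Ball (see Barthe, 1998). Milman (2025), following Nakamura and Tsuji, uses it for the Gaussian correlation inequality. As we recall it, the proof of Prékopa's theorem by Brascamp and Lieb (1975) also doubles the variables to reach a symmetric problem. Schechtman *and others* (1998) apply the same rotation to symmetric convex sets, and the symmetric intersections that we use appear in Al-Ghattas and Gamarnik (2026, Section 2.6). What we add is the observation that, for Anderson's Gaussian inequality, a nearest-point bound and one doubling already make a whole proof. We have not found this argument elsewhere.

Section 2 sets out the model. Section 3 states the comparison, together with its companion on true positives, and Section 4 concludes. Appendix A checks the regularity condition for the graphical model, and Appendices B and C contain the proofs.

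## 2. REGRESSION MODEL FOR PARTIALLY IDENTIFIED GRAPH

Let $X^1,\ldots,X^n$ be independent $N_p(0,\Sigma)$ vectors, where $p$ and the positive definite matrix $\Sigma$ are fixed. Let $\rho$ be the vector of partial correlations $\rho^{ij}=-\sigma^{ij}/\sqrt{\sigma^{ii}\sigma^{jj}}$, $i<j$. Fix weights $w_i>0$; Yu *and others* (2015) take $w_i=1$. Define vectors $Y^k$ and matrices $M^k$ by

$$
Y_i^k=\sqrt{w_i}\,X_i^k,\qquad (M^kr)_i=\sum_{j\ne i}r^{ij}\sqrt{w_i\sigma^{jj}/\sigma^{ii}}\,X_j^k,
$$

where $r=(r^{ij})_{i<j}$ and $r^{ji}=r^{ij}$. As in their model (3.1), the $\sigma^{ii}$ are held at their true values. Stacking over $k$ gives the linear model

$$
\mathbf Y=\tilde{\mathbf X}\rho+\mathbf e. \tag{2.1}
$$

Let $\mathcal K$ be the set of known edges, which is a subset of the true edges. For $t\in\{0,1\}$ and a deterministic $\lambda_n\geqslant0$, consider

$$
\min_r\ \frac12\|\mathbf Y-\tilde{\mathbf X}r\|_2^2+\lambda_n\sum_{(i,j)\notin\mathcal K}|r^{ij}|+t\lambda_n\sum_{(i,j)\in\mathcal K}|r^{ij}|. \tag{2.2}
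$$

The SPACE estimator $\hat\rho$ corresponds to $t=1$, and the SCPG estimator $\hat\rho_{\mathcal K}$ to $t=0$.

The only property of (2.1) that we need is that, for some positive definite matrices $H$ and $\Psi$,

$$
H_n\equiv n^{-1}\tilde{\mathbf X}^{\mathrm T}\tilde{\mathbf X}\xrightarrow{\ p\ }H,\qquad
W_n\equiv n^{-1/2}\tilde{\mathbf X}^{\mathrm T}\mathbf e\xrightarrow{\ d\ }W\sim N(0,\Psi). \tag{2.3}
$$

This places no further restriction on the graphical model. Yu *and others* (2015) treat (2.1) as an ordinary regression with $N(0,I_n\otimes D)$ errors, where $D=\mathrm{diag}(1/\sigma^{ii})$. Appendix A verifies (2.3) for this working model. It also verifies (2.3) for the actual residuals $\mathbf e=\mathbf Y-\tilde{\mathbf X}\rho$, which depend on the design. The condition is preserved when columns of the design are deleted.

Under (2.3), $H_n$ is positive definite with probability tending to one, and (2.2) then has a unique solution. We work on this event throughout.

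## 3. LIMITING ERROR PROBABILITIES

For true negatives, we take the model of Yu *and others* (2015),

$$
\mathbf Y=\mathbf B\gamma+\mathbf C\eta+\mathbf e. \tag{3.1}
$$

Here $\gamma=0\in\mathbb R^d$ corresponds to the non-edges. The vector $\eta$ corresponds to $\mathcal K$, so all its coordinates are non-zero. We assume that both blocks are present, since otherwise there is nothing to compare. Index the two blocks by 1 and 2, and put

$$
s=\mathrm{sign}(\eta),\qquad b=H_{12}H_{22}^{-1}s,\qquad Z=(I,\,-H_{12}H_{22}^{-1})W.
$$

The matrix multiplying $W$ has full row rank, so $Z$ is a centered Gaussian vector with positive definite covariance.

**Theorem 3.1** Assume (2.3) in model (3.1). If $\lambda_n/\sqrt n\to\lambda_0\in[0,\infty)$, then

$$
\lim_{n\to\infty}\mathrm P(\hat\gamma=0)=\mathrm P(\|Z+\lambda_0b\|_\infty\leqslant\lambda_0)\ \leqslant\ \mathrm P(\|Z\|_\infty\leqslant\lambda_0)=\lim_{n\to\infty}\mathrm P(\hat\gamma_{\mathcal K}=0). \tag{3.2}
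$$

Moreover, for every deterministic sequence $\lambda_n\geqslant0$,

$$
\liminf_{n\to\infty}\,\{\mathrm P(\hat\gamma_{\mathcal K}=0)-\mathrm P(\hat\gamma=0)\}\geqslant0. \tag{3.3}
$$

*Proof.* This is given in Appendix C.1. □

Statement (3.2) is the original comparison under the scaling of Knight and Fu (2000), and (3.3) shows that the choice of scaling is immaterial. The only limiting effect of penalizing the known edges is the shift $\lambda_0b$, where $b$ is the vector in the irrepresentable condition of Zhao and Yu (2006).

For true positives, the model is $\mathbf Y=\mathbf A\alpha+\mathbf C\eta+\mathbf e$. Here $\alpha$ corresponds to true edges outside $\mathcal K$, so its coordinates are also non-zero.

**Theorem 3.2** Assume (2.3) in this model, and let $\lambda_n=o(n)$. With probability tending to one, every coordinate of $\hat\alpha$ and of $\hat\alpha_{\mathcal K}$ is non-zero.

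*Proof.* This is given in Appendix C.2. □

## 4. CONCLUSION

In model (3.1), each method excludes all false edges exactly when an adjusted score lies in a cube. When $\lambda_n/\sqrt n$ converges, the limiting score is a centered Gaussian vector for SCPG and a translate of that vector for SPACE. The comparison then follows from a Gaussian inequality with a two-step proof. Like the model of the original theorem, our results treat the diagonal of $\Omega$ as given. They do not address a growing number of variables, a data-driven $\lambda_n$, or true negatives when some true edges are unknown.

## APPENDIX A. VERIFICATION OF CONDITION (2.3)

We drop the index $k$. Given $r\ne0$, let $R\neq 0$ be the symmetric matrix with zero diagonal and $R_{ij}=r^{ij}\sqrt{\sigma^{ii}\sigma^{jj}}$. Let $\Delta=\mathrm{diag}(\sqrt{w_i}/\sigma^{ii})$. Then $Mr=\Delta RX$, so $\mathrm E\|Mr\|_2^2>0$. By the law of large numbers, $H_n$ converges almost surely to the positive definite matrix $H=\mathrm E(M^{\mathrm T}M)$.

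*Working model.* Given the design, $W_n$ is centered Gaussian with covariance $n^{-1}\sum_k(M^k)^{\mathrm T}DM^k$. This converges almost surely to the positive definite matrix $\mathrm E(M^{\mathrm T}DM)$. Hence (2.3) holds for almost every design sequence, and also unconditionally.

*Actual residuals.* Here $e=Y-M\rho=\Delta\Omega X$, so $r^{\mathrm T}M^{\mathrm T}e=X^{\mathrm T}FX$ with $F=R\Delta^2\Omega$. Its mean is $\mathrm{tr}(F\Sigma)=\mathrm{tr}(R\Delta^2)=0$. By the formula for Gaussian fourth moments, its variance is

$$
\mathrm{tr}(F\Sigma F\Sigma)+\mathrm{tr}(F\Sigma F^{\mathrm T}\Sigma)=\|\Delta R\Delta\|_{\mathrm F}^2+\|\Sigma^{1/2}F\Sigma^{1/2}\|_{\mathrm F}^2>0,
$$

where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. The central limit theorem now gives (2.3). □

## APPENDIX B. THE GAUSSIAN INEQUALITY

**Lemma B.1** (Gaussian case of Anderson, 1955) Let $\mu=N_d(0,\Gamma)$ with $\Gamma$ positive definite. Then $\mu(Q+a)\leqslant\mu(Q)$ for every $a\in\mathbb R^d$ and every closed convex set $Q$ with $Q=-Q$.

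*Proof. Step 1: the inequality holds up to a factor $2^d$.* The density $\phi$ of $\mu$ is a decreasing function of the norm $|x|=(x^{\mathrm T}\Gamma^{-1}x)^{1/2}$. We may assume that $Q$ is non-empty. Let $x_0$ be a point of least norm in $Q+a$. For $x\in Q+a$, the point $y=(x-x_0)/2$ is the midpoint of $x-a\in Q$ and $a-x_0\in Q$, so $y\in Q$. Also, $|y|\leqslant(|x|+|x_0|)/2\leqslant|x|$. Therefore

$$
\mu(Q+a)\leqslant\int_{Q+a}\phi\Big(\frac{x-x_0}{2}\Big)\,dx\leqslant2^d\mu(Q).
$$

Thus there is a least finite constant $c\geqslant0$ such that $\mu(Q+a)\leqslant c\,\mu(Q)$ for all $Q$ and $a$ as in the lemma.

*Step 2: the factor $c$ can be replaced by $\sqrt c$.* Let $U$ and $V$ be independent with law $\mu$. Then $(U+V)/\sqrt2$ and $(U-V)/\sqrt2$ are also independent with law $\mu$. For each $v\in\mathbb R^d$, the set

$$
Q_v=(\sqrt2\,Q-v)\cap(\sqrt2\,Q+v)
$$

is closed and convex, and $Q_v=-Q_v$. Conditioning on $V$ gives

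$$
\mu(Q+a)^2=\mathrm P\Big(\frac{U+V}{\sqrt2}\in Q+a,\ \frac{U-V}{\sqrt2}\in Q+a\Big)=\mathrm E\,\mu(Q_V+\sqrt2\,a).
$$

We apply the definition of $c$ to $Q_V$, and then use the same identity with $a=0$:

$$
\mu(Q+a)^2\leqslant c\,\mathrm E\,\mu(Q_V)=c\,\mu(Q)^2.
$$

By minimality, $c\leqslant\sqrt c$. Hence $c\leqslant1$. □

## APPENDIX C. PROOFS OF THE THEOREMS

Fix $t\in\{0,1\}$, let $\hat r$ solve (2.2), and put $u=\sqrt n(\hat r-\rho)$ and $\tau_n=\lambda_n/\sqrt n$. The optimality condition is

$$
H_nu=W_n-\tau_nz,\qquad\|z\|_\infty\leqslant1. \tag{C.1}
$$

Here $z$ vanishes on the unpenalized coordinates and equals the sign of $\hat r$ on the non-zero penalized ones. By (2.3),

$$
\hat r-\rho=H_n^{-1}\big(n^{-1/2}W_n-n^{-1}\lambda_nz\big)\xrightarrow{\ p\ }0\qquad\text{if }\lambda_n=o(n). \tag{C.2}
$$

### C.1 Proof of Theorem 3.1

Since $\gamma=0$, the true negative event is $\{u_1=0\}$, and $u_1^{\mathrm T}z_1=\|u_1\|_1$. Put $J_n=H_{n,12}H_{n,22}^{-1}$. Multiplying (C.1) by $(I,-J_n)$ eliminates $u_2$ and gives

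$$
S_nu_1=T_n-\tau_nz_1,\qquad T_n=(I,-J_n)W_n+\tau_nJ_nz_2,
$$

where the Schur complement $S_n=H_{n,11}-J_nH_{n,21}$ is positive definite. If $u_1=0$, then $\|T_n\|_\infty=\tau_n\|z_1\|_\infty\leqslant\tau_n$. Conversely, if $\|T_n\|_\infty\leqslant\tau_n$, then $u_1^{\mathrm T}S_nu_1=u_1^{\mathrm T}T_n-\tau_n\|u_1\|_1\leqslant0$, which forces $u_1=0$. Thus

$$
u_1=0\iff\|T_n\|_\infty\leqslant\tau_n. \tag{C.3}
$$

Suppose $\tau_n\to\lambda_0<\infty$. Since no coordinate of $\eta$ vanishes, (C.2) shows that $z_2=ts$ with probability tending to one. By Slutsky's lemma,

$$
\|T_n\|_\infty-\tau_n\xrightarrow{\ d\ }\|Z+t\lambda_0b\|_\infty-\lambda_0.
$$

The limit has no atom at zero, because $Z$ has a density. Hence (C.3) gives the two equalities in (3.2). The inequality between them is Lemma B.1 with $Q=[-\lambda_0,\lambda_0]^d$ and $a=-\lambda_0b$.

Suppose instead that $\tau_n\to\infty$. For $t=0$ we have $z_2=0$, so $T_n=O_p(1)$, and (C.3) gives $\mathrm P(\hat\gamma_{\mathcal K}=0)\to1$. Every subsequence of $(\tau_n)$ has a further subsequence that converges in $[0,\infty]$, so these two cases prove (3.3). □

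*Remark.* One could instead define the asymptotic true negative probability as $\mathrm P(u_1=0)$, where $u$ minimizes the Knight–Fu limiting criterion

$$
\tfrac12u^{\mathrm T}Hu-u^{\mathrm T}W+\lambda_0\|u_1\|_1+t\lambda_0s^{\mathrm T}u_2.
$$

Its optimality condition is (C.1) with $(H,W,\lambda_0)$ in place of $(H_n,W_n,\tau_n)$ and with $z_2=ts$. By (C.3), this definition gives the same two probabilities as (3.2), so the theorem holds under either reading.

### C.2 Proof of Theorem 3.2

By (C.2), both $\hat\alpha$ and $\hat\alpha_{\mathcal K}$ converge in probability to $\alpha$, whose finitely many coordinates are all non-zero. □

## REFERENCES

AL-GHATTAS, O. AND GAMARNIK, D. (2026). The Gaussian Rogers–Shephard–Spingarn inequality. arXiv:2612.45918.

ANDERSON, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* **6**, 170–176.

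BARTHE, F. (1998). Optimal Young's inequality and its converse: a simple proof. *Geometric and Functional Analysis* **8**, 234–242.

BRASCAMP, H. J. AND LIEB, E. H. (1975). Some inequalities for Gaussian measures and the long-range order of the one-dimensional plasma. In: Arthurs, A. M. (editor), *Functional Integration and Its Applications*. Oxford: Clarendon Press, pp. 1–14.

KNIGHT, K. AND FU, W. (2000). Asymptotics for lasso-type estimators. *The Annals of Statistics* **28**, 1356–1378.

LIEB, E. H. (1990). Gaussian kernels have only Gaussian maximizers. *Inventiones Mathematicae* **102**, 179–208.

MEINSHAUSEN, N. AND BÜHLMANN, P. (2006). High-dimensional graphs and variable selection with the lasso. *The Annals of Statistics* **34**, 1436–1462.

MILMAN, E. (2025). Gaussian correlation via inverse Brascamp–Lieb. arXiv:2501.11018.

PENG, J., WANG, P., ZHOU, N. AND ZHU, J. (2009). Partial correlation estimation by joint sparse regression models. *Journal of the American Statistical Association* **104**, 735–746.

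PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)* **34**, 335–343.

SCHECHTMAN, G., SCHLUMPRECHT, TH. AND ZINN, J. (1998). On the Gaussian measure of the intersection. *The Annals of Probability* **26**, 346–357.

VAN NEERVEN, J. (2009). $\gamma$-Radonifying operators – a survey. arXiv:0911.3788.

WAINWRIGHT, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (lasso). *IEEE Transactions on Information Theory* **55**, 2183–2202.

YU, D., SON, W., LIM, J. AND XIAO, G. (2015). Statistical completion of a partially identified graph with applications for the estimation of gene regulatory networks. *Biostatistics* **16**, 670–685.

ZHAO, P. AND YU, B. (2006). On model selection consistency of lasso. *Journal of Machine Learning Research* **7**, 2541–2563.
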